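# Impatient Experiments: Thompson Sampling Keeps Pace with Every Adaptive Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system that learns from progressively revealed outcomes is limited by calendar time and by daily traffic. Zhang et al. (2026) analyze Thompson sampling in this setting against a full-feedback benchmark, at a price that grows with the number of items. We ask how it compares with the best experiment that could have been designed for the same items. Suppose some adaptive experiment finds the best item with error probability $\epsilon$, using $D$ days and $W$ users spread over those days in any way. We prove that the data collected by Thompson sampling with $m$ users per day identify the best item with error $\epsilon+\eta$ after $D+O_\eta(W/m)$ days. The constant depends only on $\eta$. The result holds for every prior with independent items, every outcome distribution and every deterministic delay schedule. With no extra days, the excess error is at most $2W/m$, which no policy can improve by more than a constant factor in general. In the Gaussian model, we obtain a regret bound that can tend to zero where the existing bound is vacuous.

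## 1 Introduction

Newly released content poses a learning problem with two bottlenecks. Each user's response unfolds over weeks, and only so many users can be shown new content each day. The *impatient bandit* model (McDonald et al., 2023; Zhang et al., 2026) keeps these bottlenecks separate. A batch of $m$ users arrives daily, and the coordinates of each user's outcome appear after different delays.

Consider a planner who wants only to find the best item by a deadline. She might give every item a small audience, wait three days for an early signal, send a large burst of users to the survivors, and wait a month for their retention figures. Her timing matters, because a user enrolled late cannot produce a mature outcome by the deadline. Finding the best plan is a large dynamic program, whose state includes all outcomes still pending.

Thompson sampling does no such planning. It has no deadline, cannot save traffic for a burst, and ignores which outcomes are about to arrive. **How many days does it lose to the planner?**

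We show that it loses only about as many days as it needs to accumulate the planner's total sample size. If the plan has *depth* $D$ (days) and *work* $W$ (users), then at any fixed accuracy Thompson sampling needs

$$D+O(W/m)\ \text{ days}.$$

In parallel computing, this is the guarantee of a greedy scheduler with $m$ processors (Graham, 1969; Brent, 1974). That scheduler is told which computation to run. Thompson sampling meets the bound for every experiment simultaneously, without being told about any of them.

### 1.1 Contributions

**A work–depth guarantee.** We prove that anything an experiment learns about the identity of the best item can be approximately reproduced from Thompson sampling's data, $O(W/m)$ days later (Theorem 2). The experiment's duration and error probability both enter with coefficient one. The bound does not depend on the number of items.

**The lag of the best item.** Thompson sampling may fall far behind an experiment on most items. We show that it falls only slightly behind on the item that turns out to be best (Theorem 1).

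**A lower bound for all policies.** After $\ell-1$ extra days, an excess error of order $W/(m\ell)$ is unavoidable (Proposition 2). We match this rate when $\ell=1$, and for experiments that screen items separately. In general we match it up to a factor logarithmic in the experiment's number of enrollment days.

**A Gaussian regret bound for large catalogs.** With $K$ items, the existing bound multiplies the posterior variance by $K$. In ours, a day's traffic is effectively shared among $K^{v+o(1)}$ items, where $v$ is the fraction of reward variance still unresolved on that day (Corollary 2).

## 2 Related Work

**Progressive and delayed feedback.** Zhang et al. (2026) bound per-batch regret in a Gaussian model through their Value of Progressive Feedback, building on the inverse-propensity analysis of Qin and Russo (2022). Both works measure information as if every user were shown the item in question. Wu and Wager (2022) give frequentist bounds for Thompson sampling under random delays. Guha (2026) uses linear programs to plan under delays. Joulani et al. (2013) feed stored outcomes to a simulated algorithm. We use a similar device, in the analysis only.

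**Competitive analysis of Thompson sampling.** The closest result is due to Sellke and Valiant (2026), who settled a conjecture of Guha and Munagala (2014). For independent arms, one play per round and immediate feedback, they show that Thompson sampling makes at most twice as many expected mistakes as any policy. Applied to a policy that experiments and then commits, this bounds the average mistake probability over $T$ rounds by $2\epsilon+2W/T$. For that quantity in that setting, their bound is sharper than ours. Their model requires that an arm's information change only when it is played, and it has no separate notion of depth. Exchanging arms between the truth and a posterior draw, which is central to their proof, also appears in our Appendix D.

**Experiments with few batches.** Agarwal et al. (2017) and Jin et al. (2023) construct best-arm algorithms with few rounds. Che and Namkoong (2023) optimize batched Bayesian designs numerically. Kalkanli and Özgür (2021) show that Thompson sampling keeps its regret rates under suitable batching. Russo (2016) explains why it is inefficient when exponentially small error is required. This is consistent with our results, whose excess error is additive.

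**What is new here.** To our knowledge, no earlier result compares batched or delayed Thompson sampling with every adaptive design on a given day and for a given prior. Comparisons of cumulative loss up to a constant factor do not do this, since they allow the waiting time $D$ to be multiplied by that factor.

## 3 Problem Formulation

There is a set $\mathcal A$ of $K\ge2$ items. Item $a$ carries a random *tape*

$$\omega_a=(Z_a,\ \bar R_a,\ \xi_a,\ Y_{a,1},Y_{a,2},\dots).$$

The feature vector $Z_a$ is visible from the start. The mean long-term reward $\bar R_a$ is hidden, as is an independent uniform tie-breaker $\xi_a$. The $i$th user assigned to $a$ produces the outcome $Y_{a,i}\in\mathbb R^J$. If that user is assigned on day $s$, coordinate $j$ is visible at the start of day $t$ exactly when $t>s+d_j$. The delays $d_j\ge0$ are fixed integers.

**Assumption 1 (Independent Items).** The tapes $(\omega_a)_{a\in\mathcal A}$ are independent, with known laws.

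This assumption is in force throughout. The hierarchical model of Zhang et al. (2026) is the special case with identically distributed tapes and conditionally i.i.d. outcomes.

To break ties, let $\bar F$ be the average of the distribution functions of the $\bar R_a$, and define the *score*

$$X_a=(1-\xi_a)\bar F(\bar R_a-)+\xi_a\bar F(\bar R_a).$$

The average of the scores' laws is uniform, so the scores are atomless and almost surely distinct. The best item is $A^*=\arg\max_aX_a$. It maximizes $\bar R_a$.

### 3.1 Designed Experiments

An *experiment* $\mathcal E$ runs on days $1,\dots,D$. Each day it assigns any finite number of users to each item, based on a private random seed and on what it has seen. It faces the delays above, but has no daily traffic limit. We use the following notation.

- $N^{\mathcal E}_a(r)$ is the number of users it assigns to $a$ through day $r$.
- $W=\mathbf E\sum_aN^{\mathcal E}_a(D)\in(0,\infty)$ is its work.
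- $B$ is the smaller of $K$ and the largest number of days on which it enrolls anyone. Thus $1\le B\le\min(K,D)$.
- $\mathcal T$ is its transcript: the seed and everything seen by the start of day $D+1$.
- $\hat A=\hat A(\mathcal T)$ is its answer, and $\epsilon=\mathbb P(\hat A\ne A^*)$ is its error.

We call $\mathcal E$ a *screening experiment* if each item's enrollment depends only on the seed and on that item's own data.

### 3.2 Learning Objective

Let $\mathcal H_t$ be the history of a bandit policy at the start of day $t$, and let $p_t(a)=\mathbb P(A^*=a\mid\mathcal H_t)$. The best guess based on this history has error

$$\mathrm{err}_t=1-\mathbf E\big[\max_ap_t(a)\big].$$

We control a stronger quantity, a Bayesian version of the deficiency of Le Cam (1964):

$$\mathrm{def}_t(\mathcal E)=\inf_{\tilde{\mathcal T}}\ \mathrm{TV}\big(\mathrm{Law}(A^*,\tilde{\mathcal T}),\ \mathrm{Law}(A^*,\mathcal T)\big).$$

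The infimum is over randomized functions $\tilde{\mathcal T}$ of $\mathcal H_t$. When the deficiency is small, the policy can simulate a transcript that is almost as useful as the real one for any bounded-loss decision about $A^*$. In particular, applying $\hat A$ to the simulated transcript gives

$$\mathrm{err}_t\le\epsilon+\mathrm{def}_t(\mathcal E).\tag{1}$$

## 4 Algorithm Overview

We study unmodified batched Thompson sampling (Thompson, 1933). On day $t$, each user $u$ in a batch $\mathcal U_t$ of size $m$ receives an independent draw $A_u\sim p_t$. In the Gaussian model this is Algorithm 1 of Zhang et al. (2026), and we do not need their rounding step. Write $N_a(s)$ for the number of users it assigns to $a$ through day $s$.

The algorithm's own recommendations satisfy

$$\mathbb P(A_u\ne A^*)=1-\mathbf E\sum_ap_t(a)^2\le1-(1-\mathrm{err}_t)^2\le2\,\mathrm{err}_t.\tag{2}$$

When mean rewards lie in $[0,1]$, this also bounds the per-batch regret $\mathbf E[\Delta_t]=\mathbf E[\bar R_{A^*}-\bar R_{A_u}]$.

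## 5 Theoretical Guarantee

For the analysis, run Thompson sampling and the experiment on the same tapes with independent seeds. The *lag* of item $a$ is

$$L_a=\min\big\{k\ge0:\ N_a(r+k)\ge N^{\mathcal E}_a(r)\ \text{ for all }1\le r\le D\big\},$$

with $\min\emptyset=\infty$. If $L_a\le k$, every observation of $a$ made by the experiment reaches Thompson sampling at most $k$ days later. This holds for all the delays $d_j$ at once.

### 5.1 Warm-up: Screening Experiments

**Proposition 1 (Lag Behind a Screening Experiment).** For every screening experiment, $\mathbf E[L_{A^*}]\le W/m$.

An item's lag grows only on days when it is waiting for users that the experiment has already given it. Thompson sampling sends a user to a waiting item with exactly the probability that the best item is waiting. Each such user completes one unit of the experiment's work, and there are only $W$ units in expectation.

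### 5.2 General Experiments

A general experiment can use one item's data to decide how to treat another. Whether an item is waiting then depends on outcomes that Thompson sampling has not seen, so the argument above breaks down. Its conclusion largely survives.

**Theorem 1 (Lag of the Best Item).** For every experiment,

$$\mathbf E[L_{A^*}]\le e\log(1+B)\,\frac Wm .$$

Moreover, if $\ell\ge1$ is an integer and $\delta=W/(m\ell)\le1$, then

$$\mathbb P(L_{A^*}\ge\ell)\le2\sqrt{\delta\log(e/\delta)} .$$

Keeping up on the best item is enough to keep up with the whole experiment.

**Theorem 2 (Work–Depth Guarantee).** For every experiment and every integer $\ell\ge1$ with $\delta=W/(m\ell)\le1$,

$$\mathrm{def}_{D+\ell}(\mathcal E)\ \le\ 2\,\mathbb P(L_{A^*}\ge\ell)\ \le\ \min\Big\{2e\log(1+B)\,\delta,\ \ 4\sqrt{\delta\log(e/\delta)}\Big\}.$$

If $\ell=1$, or if $\mathcal E$ is a screening experiment, then $\mathrm{def}_{D+\ell}(\mathcal E)\le2\delta$.

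Combining the square-root bound with (1) and (2) answers our question.

**Corollary 1 (Length of the Cold Start).** For each $\eta\in(0,1)$ there is a constant $c(\eta)=O(\eta^{-2}\log(e/\eta))$ with the following property. For every instance and every experiment, $\mathrm{err}_t\le\epsilon+\eta$ and $\mathbb P(A_u\ne A^*)\le2(\epsilon+\eta)$ on every day

$$t\ \ge\ \underbrace{D}_{\text{waiting for outcomes}}+\underbrace{\big\lceil c(\eta)\,W/m\big\rceil}_{\text{waiting for users}} .$$

The terms can be read as follows.

- **Waiting for outcomes.** The depth is paid once. An experiment may chain many waits, each depending on the last, and the loss is still governed by its total work.
- **Waiting for users.** Suppose some policy with $m/C$ users per day reaches error $\epsilon$ after $D$ days. Then $W=mD/C$, so Thompson sampling's data reach error $\epsilon+\eta$ after at most $(1+c(\eta)/C)D$ days.
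- **Error.** The factor two for served users is inherent in probability matching. With no feedback and $p_t=(1-\epsilon,\epsilon)$, the mistake probability is $2\epsilon(1-\epsilon)$.

**Proposition 2 (Lower Bound for Every Policy).** For all positive integers $D,m,\ell$ and all $\delta\in(0,1]$, there is a two-item instance with the following property. It has a screening experiment of depth $D$, work $\delta m\ell$ and error $\epsilon$, while every policy with $m$ users per day has $\mathrm{err}_{D+\ell}\ge\epsilon+\delta/36$.

**Overview of the proof.** Fix a tolerance $k$, and say that an item *falls behind* when its lag first exceeds $k$. Charge it the posterior probability that Thompson sampling gives it on that day. The expected charges, summed over all items and all $k$, total at most $W/m$ (Appendix B).

The main difficulty is that an item can be charged very little although the experiment knows it is probably best. This happens when it is overshadowed by items that fell behind earlier, which the experiment already knows to be poor. We move the charge to the earliest such group of items. To do so, we draw that group's posterior samples on all later days from a single quantile, and control their maximum with Doob's inequality (Appendix C).

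Finally, we resample every lagging item from Thompson sampling's posterior. This removes the experiment's private information, and it rarely changes which item is best (Appendix D).

## 6 Application to the Gaussian Model

Let $\theta_a\sim N(\mu,\Sigma)$ independently, with outcomes i.i.d. $N(\theta_a,V)$ given $\theta_a$, and no features. Let $\bar R_a$ be a fixed affine function of $\theta_a$, scaled so that $\bar R_a\sim N(0,1)$.

In these units, and apart from rounding, the bound of Zhang et al. (2026) is

$$\mathbf E[\Delta_t]\le\sqrt{2\log K\cdot K\,v_t^{\rm full}}.\tag{3}$$

Here $v_t^{\rm full}$ is the posterior variance of an item that receives all $m$ users every day. Random recommendations have regret at most $\sqrt{2\log K}$, so (3) is informative only when $v_t^{\rm full}<1/K$.

Fix any schedule of nonnegative integers $n_1,\dots,n_D$. Let $v_s$ be the posterior variance of $\bar R_a$ at the start of day $s$, for an item that received $n_r$ users on each day $r<s$.

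**Corollary 2 (Regret with a Large Catalog).** Let $1\le\lambda\le K/2$ and $\kappa=3\lambda(1+\sqrt{2\log K})\,e^{\sqrt{\lambda\log K}}$. For every schedule and every integer $\ell\ge1$,

$$\mathbf E[\Delta_{D+\ell}]\le\sqrt{2\log K\Big(v_{D+1}+2e^{-\lambda}+\frac{\kappa}{m\ell}\sum_{s=1}^Dn_sK^{v_s}\Big)} .$$

When $\lambda=o(\log K)$, we have $\kappa=K^{o(1)}$. Early feedback therefore helps in two ways. It lowers the final variance $v_{D+1}$, and it lowers the number of items that compete for later traffic. A full-feedback quantity such as the Value of Progressive Feedback registers only the first effect.

**Example.** Let $\bar R_a=\theta_a^{(1)}+\theta_a^{(2)}$, with independent $N(0,1/2)$ components. The first is observed immediately with noise variance $1$. The second is observed after $d$ days with independent noise of variance $K^{0.4}$. Let $m=\lceil K^{1.1}\rceil$.

Take $D=d+2$, $n_1=\lceil K^{0.05}\rceil$, $n_2=\lceil K^{0.5}\rceil$, and no later enrollment. Then

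$$v_2\le\tfrac12+K^{-0.05},\qquad \sum_sn_sK^{v_s}=O(K^{1.05}),\qquad v_{D+1}\le2K^{-0.05}.$$

With $\lambda=\sqrt{\log K}$, Corollary 2 shows that the regret on day $d+3$ tends to zero as $K\to\infty$. On the same day, the right side of (3) grows faster than $K^{0.15}$, and uniform allocation leaves half of the reward variance unresolved in the limit.

Corollary 2 is aimed at the cold start. For fixed $K$ and $t\to\infty$, bound (3) decays faster.

## 7 Discussion

At any fixed accuracy, a designed experiment can find the best item only $O(W/m)$ days sooner than Thompson sampling does. This holds however the early outcomes relate to the long-term reward.

One gap remains. For general experiments and $\ell>1$, we have not shown that the deficiency is $O(\delta)$ with an absolute constant. Our two bounds lose either a factor $\log(1+B)$ or roughly a square root.

Two other restrictions are necessary. Without independence, an item known to be poor may reveal the best item, and Thompson sampling never tries it (Russo and Van Roy, 2018). Also, the experiment's error probability cannot be replaced by its regret. With very many items whose rewards are uniform on $[0,1]$ and observed exactly, a small experiment finds a nearly optimal item while Thompson sampling keeps trying new ones (Russo and Van Roy, 2022). Whether a satisficing variant has a work–depth guarantee for regret is an open question.

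## Overview of Appendices

- Appendix A: Posteriors under adaptive inspection
- Appendix B: Charging lag to work (Proposition 1)
- Appendix C: Lag of the best item (Theorem 1)
- Appendix D: From lag to deficiency (Theorem 2)
- Appendix E: Proposition 2 and Corollary 2

## Appendix A. Posteriors Under Adaptive Inspection

Call the features and the coordinates $Y_{a,i}^{(j)}$ the *entries* of a tape.

**Lemma 1 (Adaptive Inspection).** An observer has seeds independent of the tapes. In each of finitely many steps it reads a finite set of entries or of entire tapes, chosen from its seeds and what it has read so far. Given its record, the tapes are independent, and each has its prior law conditioned on the part that was read.

*Proof.* Condition on the seeds. The inspected set $I$ takes countably many values, and the event $\{I=I_0\}$ is determined by the contents of $I_0$. On that event, conditioning on the record is the same as conditioning on the contents of the fixed set $I_0$. By Assumption 1, this conditioning acts on each tape separately. ∎

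Thompson sampling uses one independent uniform seed per user. Let $\mathcal F_s$ be generated by $\mathcal H_s$ and all seeds of both procedures. By Lemma 1, the tapes have the same product law $\nu_s=\bigotimes_a\nu_{s,a}$ given $\mathcal F_s$ as given $\mathcal H_s$.

Let $F_{s,a}$ be the distribution function of $X_a$ under $\nu_{s,a}$, and let $F_{0,a}$ be its prior distribution function. Write $M=\max_aX_a$, $M_{-a}=\max_{b\ne a}X_b$ and $p_s(S)=\sum_{a\in S}p_s(a)$.

For an integer $k\ge0$, define

$$\tau_a^k=\min\{s:\ k<s\le k+D,\ \ N_a(s)<N_a^{\mathcal E}(s-k)\},$$

$$S_s=\{a:\tau_a^k=s\},\qquad O_s=\bigcup_{r\le s}S_r,\qquad \delta_k=\mathbf E\sum_sp_s(S_s).$$

The sets depend on $k$, which we suppress. Note that $O:=O_{k+D}=\{a:L_a>k\}$. The sets $S_s$ are disjoint, and $S_s\ne\emptyset$ requires an enrollment on the experiment's day $s-k$. Hence at most $B$ of them are nonempty.

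For $k<s\le k+D+1$, let $\mathcal J_s$ be generated by $\mathcal F_s$ and by what the experiment has seen at the start of its day $s-k$. The sets $S_r$ with $r\le s$ are $\mathcal J_s$-measurable.

**Lemma 2 (Items That Have Not Fallen Behind).**

1. If $a\notin O_{s-1}$, every entry of $\omega_a$ seen by the experiment at the start of its day $s-k$ is visible in $\mathcal H_s$.
2. Given $\mathcal J_s$, the tapes are independent, and $\omega_a\sim\nu_{s,a}$ for $a\notin O_{s-1}$.
3. Let $s'\ge s$. Given $\mathcal J_s$, $\mathcal F_{s'}$ and all tapes outside $S_s$, the tapes in $S_s$ are independent with laws $\nu_{s',a}$.
4. The event $\{a\in S_s\}$ is determined by $\mathcal F_s$ and the tapes other than $\omega_a$. For a screening experiment it is determined by $\mathcal F_s$ alone.

*Proof.* The experiment has seen $Y^{(j)}_{a,i}$ only if $r=s-k-1-d_j\ge1$ and $i\le N_a^{\mathcal E}(r)$. Since $r+k\le s-1$ and $a\notin O_{s-1}$, we have $N_a^{\mathcal E}(r)\le N_a(s-1-d_j)$. This proves part 1.

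For part 2, apply Lemma 1 to an observer who replays Thompson sampling to the start of day $s$ and the experiment to the start of day $s-k$. For part 3, the observer then reads all tapes outside $S_s$ and continues Thompson sampling to the start of day $s'$. By part 1, on the items in question it has read exactly what Thompson sampling has read.

For part 4, induct on $s$. As long as $a\notin O_{s-1}$, part 1 supplies all entries of $\omega_a$ needed to compute $N_a^{\mathcal E}(s-k)$. A screening experiment needs no other tape for this computation. The count $N_a(s)$ is $\mathcal F_s$-measurable. ∎

## Appendix B. Charging Lag to Work

**Lemma 3 (Total Charge).** For every experiment, $\sum_{k\ge0}\delta_k\le W/m$.

*Proof.* If $N_a(s)<N_a^{\mathcal E}(s-k-1)$, then also $N_a(s-1)<N_a^{\mathcal E}(s-1-k)$. Hence $\tau_a^{k}\le\tau_a^{k+1}-1$, and the finite values among $\tau_a^0,\tau_a^1,\dots$ are distinct days. At the end of each of them, $N_a(s)<w_a:=N_a^{\mathcal E}(D)$.

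Order the users within each batch, and let $N_a(u-)$ count the assignments to $a$ before user $u$. Then

$$
\begin{aligned}
m\sum_k\delta_k
&\overset{(a)}{\le}\sum_a\mathbf E\sum_s\sum_{u\in\mathcal U_s}p_s(a)\,\mathbf 1\{N_a(s)<w_a\}\\
&\overset{(b)}{\le}\sum_a\mathbf E\sum_s\sum_{u\in\mathcal U_s}p_s(a)\,\mathbf 1\{N_a(u-)<w_a\}\\
&\overset{(c)}{=}\sum_a\mathbf E\sum_u\mathbf 1\{A_u=a,\ N_a(u-)<w_a\}\ \le\ \sum_a\mathbf E[w_a]=W.
\end{aligned}
$$

Step (a) uses that the days are distinct. Step (b) uses $N_a(u-)\le N_a(s)$. For (c), condition on the tapes, the experiment's seed and the seeds of earlier users. This fixes $w_a$, $N_a(u-)$ and $p_s$, and leaves $A_u\sim p_s$. ∎

**Proof of Proposition 1.** By Lemma 2(4), $S_s$ is $\mathcal F_s$-measurable. Therefore $\mathbb P(L_{A^*}>k)=\sum_s\mathbb P(A^*\in S_s)=\delta_k$. Sum over $k$ and apply Lemma 3. ∎

## Appendix C. Lag of the Best Item

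### C.1 The linear bound

**Lemma 4 (Moving the Charge).** For every $k\ge0$, $\ \mathbb P(L_{A^*}>k)\le e\log(1+B)\,\delta_k$.

*Proof.* All days below lie in $\{k+1,\dots,k+D\}$, and an empty maximum is $-\infty$. Let $(\gamma_s)$ be i.i.d. uniform variables, independent of the tapes and seeds.

For $s'\ge s$, let $\tilde X_{s,s'}$ be the $\gamma_s$-quantile of the distribution function $\prod_{a\in S_s}F_{s',a}$, or $-\infty$ if $S_s$ is empty. This is a day-$s'$ posterior sample of the best score in $S_s$. The same quantile is used for every $s'$. Define

$$X_s^+=\max\Big\{\max_{a\in S_s}X_a,\ \max_{s'\ge s}\tilde X_{s,s'}\Big\},\qquad
C_s=\max\Big\{\max_{r<s}\tilde X_{r,s},\ \max_{a\notin O_s}X_a\Big\}.$$

*Step 1: some group beats its competition.* Suppose $A^*\in O$. The group containing $A^*$ has $X_s^+\ge M$. Let $s$ be the first day with this property. Every earlier group has $\tilde X_{r,s}\le X_r^+<M$, and every true score is at most $M$. Hence $C_s\le M\le X_s^+$, and

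$$\{A^*\in O\}\subseteq\bigcup_sE_s,\qquad E_s=\{S_s\ne\emptyset,\ X_s^+\ge C_s\}.\tag{4}$$

*Step 2: a martingale for each group.* Fix $s$ and work on the event $\{S_s\ne\emptyset\}\in\mathcal J_s$. For $s'\ge s$, let $\mathcal K_{s'}$ be generated by $\mathcal J_s$, $\mathcal F_{s'}$, the tapes outside $S_s$, and $(\gamma_r)_{r<s}$. Then $C_s$ is $\mathcal K_s$-measurable. By Lemma 2(3),

$$h_{s'}:=\mathbb P\Big(\max_{a\in S_s}X_a\ge C_s\ \Big|\ \mathcal K_{s'}\Big)=1-\prod_{a\in S_s}F_{s',a}(C_s-).$$

Append the indicator of this event as the last term of the martingale $(h_{s'})$, and let $h^*$ be the maximum of all terms. Doob's inequality gives $\mathbb P(h^*\ge y\mid\mathcal K_s)\le h_s/y$.

If $\tilde X_{s,s'}\ge C_s$, then $\gamma_s\ge1-h_{s'}$. If $\max_{a\in S_s}X_a\ge C_s$, then $h^*=1$. So $E_s$ implies $\gamma_s\ge1-h^*$. Since $\gamma_s$ is independent of $h^*$ and $\mathcal K_s$ jointly, for every $c\in(0,1)$,

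$$\mathbb P(E_s,\ \gamma_s\le1-c\mid\mathcal K_s)\le\mathbf E[(h^*-c)^+\mid\mathcal K_s]\le\int_c^1\frac{h_s}{y}\,dy=h_s\log\frac1c.\tag{5}$$

*Step 3: the starting value averages to the charge.* Condition on $\mathcal J_s$. The variables $\tilde X_{r,s}$ for $r<s$ are independent, and each is distributed as the best score of $S_r$ under $\nu_s$. By Lemma 2(2), the scores outside $O_{s-1}$ have their product law under $\nu_s$. They are also independent of the $\tilde X_{r,s}$.

Thus $(\max_{a\in S_s}X_a,\ C_s)$ has the law of $(\max_{a\in S_s}X_a,\ \max_{a\notin S_s}X_a)$ under $\nu_s$. Ties have probability zero, so

$$\mathbf E[h_s\mid\mathcal J_s]=p_s(S_s).\tag{6}$$

*Step 4: conclusion.* Take $c=1/(1+B)$. Let $\Gamma$ be the event that $\gamma_s\le1-c$ for every nonempty $S_s$. Given the tapes and seeds, $\Gamma$ has probability at least $(1+1/B)^{-B}\ge1/e$. By (4), (5) and (6),

$$\frac1e\,\mathbb P(A^*\in O)\le\mathbb P(A^*\in O,\ \Gamma)\le\sum_s\mathbb P(E_s,\ \gamma_s\le1-c)\le\log(1+B)\,\delta_k.\qquad∎$$

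### C.2 A bound that does not depend on $B$

**Lemma 5 (The Best Item Is Rarely Overshadowed).** For every $k\ge0$ and $y\in(0,1]$,

$$\mathbb P(L_{A^*}>k)\le\delta_k/y+y\log(e/y).$$

*Proof.* Let $G_{s,a}=\prod_{b\ne a}F_{s,b}(X_a)$. By Lemma 2(2), $\mathbf E[G_{s,a}\mid\mathcal J_s]=p_s(a)$ on $\{a\in S_s\}$. Markov's inequality gives

$$\sum_{s,a}\mathbb P(a\in S_s,\ G_{s,a}>y)\le\delta_k/y.$$

It remains to bound the probability that $G_{s,A^*}\le y$ for some $s\ge1$.

By Lemma 1, $G_{s,a}=\mathbb P(A^*=a\mid\mathcal F_s,\omega_a)$ for $s\ge1$. Also, $G_{0,a}=\mathbb P(A^*=a\mid\omega_a)$. Let $\zeta_a$ be the first $s\ge1$ with $G_{s,a}\le y$. Optional stopping gives

$$\mathbb P(A^*=a,\ \zeta_a<\infty\mid\omega_a)\le\min(y,G_{0,a}).$$

Summing over $a$,

$$\mathbb P(\zeta_{A^*}<\infty)\le\mathbf E\min\Big(1,\frac y{G_{0,A^*}}\Big)\le\int_0^1\min(1,y/x)\,dx=y\log(e/y).$$

The second inequality holds because $G_{0,A^*}\ge\prod_bF_{0,b}(M)$, and the latter is uniform on $[0,1]$. ∎

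### C.3 Completing the proof of Theorem 1

The bound on the mean follows by summing Lemma 4 over $k$ and applying Lemma 3.

For the tail, Lemma 3 provides some $k\le\ell-1$ with $\delta_k\le\delta$, and $\{L_{A^*}\ge\ell\}\subseteq\{L_{A^*}>k\}$. Put $\Lambda=\log(e/\delta)\ge1$ and $y=\sqrt{\delta/\Lambda}$. Then

$$\log(e/y)=1+\tfrac12(\Lambda-1)+\tfrac12\log\Lambda\le\Lambda.$$

Lemma 5 now gives the bound $2\sqrt{\delta\Lambda}$. ∎

## Appendix D. From Lag to Deficiency

### D.1 General $\ell$

Take $k=\ell-1$ and $t=D+\ell$. Then $O=O_{t-1}=\{a:L_a\ge\ell\}$, and $\mathcal T$ is $\mathcal J_t$-measurable.

Using fresh randomness, draw independent scores $X'_a\sim F_{t,a}$. Form the score vector that equals $X'_a$ on $O$ and $X_a$ elsewhere, and let $A'$ be its best item. By Lemma 2(2), given $\mathcal J_t$ this vector has the law of the scores under $\nu_t$. So $A'\sim p_t$ given $\mathcal J_t$.

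Let $\tilde{\mathcal T}$ be a fresh draw from the conditional law of $\mathcal T$ given $\mathcal H_t$. Then $(\mathcal H_t,\tilde{\mathcal T},A^*)$ and $(\mathcal H_t,\mathcal T,A')$ have the same law. Therefore

$$\mathrm{def}_t(\mathcal E)\le\mathbb P(A'\ne A^*)\overset{(a)}{\le}\mathbb P(A^*\in O)+\sum_a\mathbb P(a\in O,\ X'_a\ge M_{-a})\overset{(b)}{=}2\,\mathbb P(A^*\in O).$$

For (a), if $A^*\notin O$ and $A'\ne A^*$, some resampled score is at least $M$.

For (b), condition on $\mathcal F_t$ and the tapes other than $\omega_a$. This fixes $M_{-a}$ and, by Lemma 2(4), the event $\{a\in O\}$. By Lemma 1, $X'_a$ and $X_a$ then have the same conditional law. So the $a$th term equals $\mathbb P(a\in O,\ A^*=a)$.

Theorem 1, Proposition 1 and Markov's inequality now give every claim of Theorem 2 except the bound $2\delta$ for $\ell=1$.

### D.2 The case $\ell=1$

We use a different coupling, in which the experiment never gains private information about the true tapes.

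Run both procedures day by day, and define $S_s$ as before with $k=0$. When $a\in S_s$, draw a replacement tape $\omega'_a\sim\nu_{s,a}$ using fresh randomness. From then on the experiment reads $\omega'_a$, while Thompson sampling continues to read $\omega_a$. Set $\omega'_a=\omega_a$ for items that are never replaced.

Lemma 2(1) is a pathwise statement and still applies. A replacement tape therefore agrees with everything the experiment has already seen. So the resulting transcript $\mathcal T'$ is exactly the experiment's transcript on $\omega'$.

Let $\mathcal G_s$ be generated by $\mathcal F_s$ and the replacement tapes drawn before day $s$. By induction and Lemma 2(1), $S_s$ is $\mathcal G_s$-measurable, and those replacement tapes are functions of $\mathcal F_s$ and independent randomness. Hence $\omega\sim\nu_s$ given $\mathcal G_s$. We need three facts.

*The experiment has its usual law.* Given $\mathcal G_s$, the replacements on day $s$ resample independent coordinates from their own conditional laws. They do not change the joint law of the experiment's seed and its current tapes. By induction, $(A^*(\omega'),\mathcal T')$ has the law of $(A^*,\mathcal T)$, and the expected work is $W$.

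*The best item rarely changes.* If $A^*(\omega')\ne A^*(\omega)$, then some replaced item $a$ has $X_a\ge M_{-a}$ or $X'_a\ge M_{-a}$. Here $M_{-a}$ is computed from $\omega$, and $X'_a$ is the score of $\omega'_a$. Given $\mathcal G_s$, on $\{a\in S_s\}$ each of these events has probability $p_s(a)$. Thus

$$\mathbb P\big(A^*(\omega')\ne A^*(\omega)\big)\le2\,\mathbf E\sum_sp_s(S_s).$$

*The charge is at most $W/m$.* If $a\in S_s$, then $N_a(u-)<N^{\mathcal E}_a(s)$ for every $u\in\mathcal U_s$. The count $N_a^{\mathcal E}(s)$ is fixed before Thompson sampling's day-$s$ seeds are used. As in Lemma 3,

$$m\,\mathbf E\sum_sp_s(S_s)\le\sum_a\mathbf E\sum_{s\le D}\sum_{u\in\mathcal U_s}\mathbf 1\{A_u=a,\ N_a(u-)<N_a^{\mathcal E}(s)\}\le W.$$

Finally, $\mathcal T'$ is $\mathcal G_{D+1}$-measurable, so it is conditionally independent of $\omega$ given $\mathcal H_{D+1}$. It is therefore an admissible choice of $\tilde{\mathcal T}$. The three facts give $\mathrm{def}_{D+1}(\mathcal E)\le2W/m$. ∎

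## Appendix E. Remaining Proofs

### E.1 Proof of Proposition 2

Item 2 has known mean reward $0$. Item 1 has a visible binary feature that equals one with probability $\delta/3$. In that case $\bar R_1\sim N(0,1)$, and otherwise $\bar R_1=-1$. Each user produces a single outcome $N(\bar R_a,m\ell)$ with delay $D-1$.

Suppose the feature equals one and $n$ outcomes of item 1 are visible. Their mean has correlation $\sqrt{n/(n+m\ell)}$ with $\bar R_1$. The optimal guess follows the sign of that mean, and errs with probability

$$\frac1\pi\arccos\sqrt{\frac n{n+m\ell}} .$$

The experiment gives item 1 exactly $3m\ell$ users on day 1 if the feature equals one, and enrolls nobody otherwise. Its work is $\delta m\ell$ and its error is $\epsilon=\frac\delta3\cdot\frac16$.

On day $D+\ell$, a policy with $m$ users per day sees only outcomes from days $1,\dots,\ell$. It therefore sees at most the first $m\ell$ outcomes of item 1. Its error is at least $\frac\delta3\cdot\frac14=\epsilon+\delta/36$. ∎

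### E.2 Proof of Corollary 2

*Regret and variance.* Let $\mu_{t,a}$ and $\sigma^2_{t,a}$ be the posterior mean and variance of $\bar R_a$. We use the following inequality of Qin and Russo (2022), also used by Zhang et al. (2026):

$$\mathbf E[\Delta_t]\le\sqrt{2\log K\cdot\mathbf E[\sigma^2_{t,A^*}]}.\tag{7}$$

For completeness, probability matching gives $\mathbf E[\Delta_t]=\mathbf E[\bar R_{A^*}-\mu_{t,A^*}]$. A standard normal variable conditioned on an event of probability $p$ has mean at most $\sqrt{2\log(1/p)}$. The regret is therefore at most $\mathbf E\sum_ap_t(a)\sigma_{t,a}\sqrt{2\log(1/p_t(a))}$, and Cauchy–Schwarz yields (7).

*A screening experiment.* We use a linear barrier and a first-moment count, as is standard for branching Brownian motion (Bramson, 1978). The all-zero schedule is covered by (7), so assume that some $n_s>0$.

Put $\rho_s=1-v_s$. Let $\mu^\circ_{s,a}$ be the day-$s$ posterior mean of item $a$ under the schedule. The sequence $(\mu^\circ_{1,a},\dots,\mu^\circ_{D,a},\bar R_a)$ is a Gaussian martingale. It has the law of a standard Brownian motion at times $\rho_1,\dots,\rho_D,1$.

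Let $\Phi$ be the standard normal distribution function. Define $x\ge0$ by $1-\Phi(x)=\lambda/K$, and put $z=\sqrt{\lambda/2}$. The experiment gives item $a$ exactly $n_s$ users on day $s$ provided that

$$\mu^\circ_{r,a}\ge\rho_rx-z\quad\text{for all }r\le s.$$

*The best item survives.* We have $\mathbb P(\bar R_{A^*}<x)=(1-\lambda/K)^K\le e^{-\lambda}$. The differences $\mu^\circ_{s,a}-\rho_s\bar R_a$ are values of a Brownian bridge that is independent of all the mean rewards. Such a bridge goes below $-z$ with probability $e^{-2z^2}=e^{-\lambda}$. So $A^*$ completes the schedule with probability at least $1-2e^{-\lambda}$.

*The work is small.* The standard tail bounds

$$\frac{e^{-x^2/2}}{\sqrt{2\pi}\,(1+x)}\le1-\Phi(x)\le e^{-x^2/2}$$

give $x\le\sqrt{2\log K}$ and $e^{-x^2/2}\le3\lambda(1+x)/K$. By the Chernoff bound with parameter $x$, the expected number of survivors on day $s$ is at most

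$$K\,e^{xz-\rho_sx^2/2}\le K^{1-\rho_s}\cdot3\lambda(1+x)\,e^{xz}\le\kappa K^{v_s}.$$

Hence $W\le\kappa\sum_sn_sK^{v_s}$.

*Conclusion.* A Gaussian posterior variance depends only on which entries are visible, and it does not increase as more become visible. If $A^*$ completes the schedule and $L_{A^*}<\ell$, then $\sigma^2_{D+\ell,A^*}\le v_{D+1}$. In all cases this variance is at most one. Proposition 1 and Markov's inequality give

$$\mathbf E[\sigma^2_{D+\ell,A^*}]\le v_{D+1}+2e^{-\lambda}+\frac W{m\ell}.$$

Substituting into (7) completes the proof. ∎
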